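\documentclass{article}
\usepackage{times}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\comp}{\mathit{comp}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ones}{ones}

\title{Sharp Limits on Implicit Knowledge \\ in Deterministic Partially Observable Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a learner can deduce beyond what it observes in the model of Bolander, Gierasimczuk and Occhipinti Liberman (2021). There, states are valuations of $n$ propositions, actions are deterministic, and each state always reveals the same set of true literals. We prove that implicit knowledge, measured in bits and averaged uniformly over the states, is at most twice explicit knowledge, and that the factor two is attained. We then bound from below the number of domains that no experiment can tell from the real one. If all $2^n$ valuations are states and the average state reveals at most $(n-m)/2$ propositions, for an integer $0\le m<n$, the least possible number is exactly $(2^m!)^{2^{n-m}}$. The proof rests on a sharp lower bound for the number of systems of distinct representatives of a family of subcubes.
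\end{abstract}

\section{Introduction}

This paper is about the limits of deduction in domain learning. An agent in a partially observable domain sees some facts directly and may work out others from experience. We ask how large the second kind of knowledge can be, compared with the first.

A small example, due to Bolander, Gierasimczuk and Occhipinti Liberman \cite{BGO}, shows that there is something to be gained. A box lights up and shows its content when it is full. When it is empty, nothing can be seen. An agent that has met both situations, and knows that a state always looks the same, can conclude that a dark box is empty. One observed literal has then settled the truth value in two states. In \cite{BGO}, what is seen is called \emph{explicit} knowledge, what can be deduced is called \emph{implicit} knowledge, and a learner is given for each. The learner for implicit knowledge computes all domains that behave like the real one, so nothing more can be soundly learned. How many such domains there must be, and by how much the second learner can outdo the first, is not determined there.

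Deductions like the one about the box can be chained. Once some valuations are known to be taken, other states have fewer candidates, and these may be exhausted in turn. One might therefore hope that a well designed observation function would let a few literals settle a great many. We show that it cannot. Throughout, transitions and observations are deterministic, observations are noiseless sets of literals, and the learner knows the $n$ propositions but assumes nothing further about the actions. Suppose the domain has $k$ states, which together reveal $E$ literals.
\begin{itemize}
\item Summed over the states, implicit knowledge exceeds explicit knowledge by at most $E$ bits, and also by at most $\frac12k\log_2k$ bits (Theorem~\ref{thm:knowledge}). The first bound is attained for every $n$, and the second whenever $k$ is a power of two.
\item Of all the ways to assign distinct valuations to the states, at least a fraction $4^{-E}$ give a domain that behaves like the real one (Theorem~\ref{thm:count}). The constant $4$ cannot be lowered.
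\item If $k=2^n$ and $E\le(n-m)2^{n-1}$, for an integer $0\le m<n$, then at least $(2^m!)^{2^{n-m}}$ domains behave like the real one. This is the exact minimum (Theorem~\ref{thm:exact}). It is attained by observing $n-m$ propositions in the manner of the box, and never observing the other $m$.
\end{itemize}

Section~\ref{sec:domains} recalls the model and defines our measures of knowledge. Section~\ref{sec:counters} constructs the domains that turn out to be extremal. Section~\ref{sec:knowledge} bounds the knowledge held in individual states, and Section~\ref{sec:count}, which contains the main argument, counts the domains that remain possible. We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:final}.

\section{Domains and domain knowledge}\label{sec:domains}

Fix $P=\{p_1,\dots,p_n\}$ with $n\ge1$, and put $N=2^n$. Logarithms are to base 2. We identify a valuation $v\subseteq P$ with the number $\sum_{p_i\in v}2^{i-1}$, and write $\ones(v)$ for the number of propositions true in $v$. The notions in the next two definitions are from \cite{BGO}.

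\begin{definition}
A \emph{domain} over $P$ is a tuple $\D=(S,A,T,s_0,\Obs)$, where
\begin{itemize}
\item $S\subseteq2^P$ is a set of states and $A$ is a finite non-empty set of actions;
\item $T:S\times A\to S$ is a transition function under which every state is reachable from $s_0\in S$;
\item $\Obs(s)=(\Obs^+(s),\Obs^-(s))$, with $\Obs^+(s)\subseteq s$ and $\Obs^-(s)\subseteq P\setminus s$.
\end{itemize}
The state $s$ \emph{reveals} the propositions in $\Obs^+(s)\cup\Obs^-(s)$. The valuations \emph{compatible} with $s$ are
\[\comp(s)=\{v\in2^P\mid\Obs^+(s)\subseteq v\text{ and }\Obs^-(s)\cap v=\emptyset\}.\]
\end{definition}

We write $s\alpha$ for the state reached from $s$ by the action sequence $\alpha\in A^*$.

\begin{definition}
Domains $\D$ and $\D'$ over $P$ with the same actions are \emph{equivalent} if $\Obs(s_0\alpha)=\Obs'(s_0'\alpha)$ for all $\alpha\in A^*$. We write $[\D]$ for the set of domains equivalent to $\D$. The \emph{possible worlds after $\alpha$} are
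\[W(\alpha)=\{s_0'\alpha\mid\D'\in[\D]\}.\]
\end{definition}

Equivalence is the same as observational bisimilarity \cite[Lemma~1]{BGO}, and $[\D]$ is what the algorithm \textsc{Domains} returns on sound and complete data \cite[Lemma~2]{BGO}. The set $W(\alpha)$ consists of the components of the state that $\alpha$ reaches in the behavioural equivalence domain of \cite{BGO}. If $s=s_0\alpha$, then $s\in W(\alpha)\subseteq\comp(s)$. A propositional formula is explicitly known if it holds throughout $\comp(s)$, and implicitly known if it holds throughout $W(\alpha)$. We measure knowledge by the sizes of these sets.

\begin{definition}
The \emph{amounts of explicit and implicit knowledge} in a state $s$ are
\[\ex(s)=n-\log|\comp(s)|,\qquad\im(s)=\max_{\alpha:\,s_0\alpha=s}\bigl(n-\log|W(\alpha)|\bigr).\]
We put $E(\D)=\sum_{s\in S}\ex(s)$.
\end{definition}

Thus $\ex(s)$ is the number of propositions that $s$ reveals. The number $\im(s)$ is at least the number of propositions whose value is implicitly known, and it also gives credit for disjunctive knowledge.

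\begin{example}\label{ex:box}
The box of \cite[Example~7]{BGO} has one proposition $p$, and one action that flips it. The state $\{p\}$ reveals $p$, and the state $\emptyset$ reveals nothing. An equivalent domain needs two states, and the one that reveals $p$ must be $\{p\}$. Hence $[\D]=\{\D\}$. We get $E(\D)=1$ and $\sum_s\im(s)=2$.
\end{example}

\subsection{Relabellings}

We obtain equivalent domains by moving the states to other valuations.

\begin{definition}
A \emph{relabelling} of $\D$ is an injection $\lambda:S\to2^P$ with $\lambda(s)\in\comp(s)$ for all $s$. The domain $\D^\lambda$ has states $\lambda(S)$, initial state $\lambda(s_0)$, transitions $T^\lambda(\lambda(s),a)=\lambda(T(s,a))$ and observations $\Obs^\lambda(\lambda(s))=\Obs(s)$.
\end{definition}

Call $\D$ \emph{closed} if $\comp(s)\subseteq S$ for all $s\in S$. Call it \emph{reduced} if for all distinct $s,t\in S$ there is an $\alpha$ with $\Obs(s\alpha)\ne\Obs(t\alpha)$.

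\begin{lemma}\label{lem:relabel}
The map $\lambda\mapsto\D^\lambda$ is an injection from the relabellings of $\D$ into $[\D]$, and $\lambda(s_0\alpha)\in W(\alpha)$ for all $\lambda$ and $\alpha$. If $\D$ is closed and reduced, the map is a bijection.
\end{lemma}

\begin{proof}
The observations of $\D^\lambda$ are noiseless because $\lambda(s)\in\comp(s)$. In $\D^\lambda$, the sequence $\alpha$ leads to $\lambda(s_0\alpha)$, whose observation is $\Obs(s_0\alpha)$. So $\D^\lambda\in[\D]$ and $\lambda(s_0\alpha)\in W(\alpha)$. As every state has the form $s_0\alpha$, the transitions and initial state of $\D^\lambda$ determine $\lambda$.

Now let $\D$ be closed and reduced, and let $\D'\in[\D]$. If $s_0'\alpha=s_0'\beta$, then $\Obs(s_0\alpha\eta)=\Obs(s_0\beta\eta)$ for all $\eta\in A^*$, so $s_0\alpha=s_0\beta$. Hence $f(s_0'\alpha)=s_0\alpha$ defines a surjection $f:S'\to S$ that preserves the initial state, the transitions and the observations. Since $\D'$ is noiseless, each $s'\in S'$ lies in $\comp(f(s'))\subseteq S$. Thus $|S'|\le|S|$, and $f$ is a bijection. Its inverse $\lambda$ is a relabelling with $\D'=\D^\lambda$.
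\end{proof}

\subsection{The cube of valuations}

Two valuations form a \emph{$p_i$-edge} if they differ in $p_i$ only. These edges make $2^P$ into the $n$-dimensional cube, which has $nN/2$ edges. A \emph{subcube} $C$ is the set of valuations with prescribed values on some propositions, and $\codim C$ is the number of those propositions. So $\comp(s)$ is a subcube of codimension $\ex(s)$.

Let $e(B)$ be the number of edges with both ends in $B\subseteq2^P$. For $0\le k\le N$, put
\[F(k)=e(\{0,\dots,k-1\})=\sum_{v<k}\ones(v),\]
where the second equality counts each edge at its larger end. We use the edge-isoperimetric theorem for the cube.

\begin{fact}[\cite{Harper,Hart}]\label{fact:harper}
Every $B\subseteq2^P$ satisfies $e(B)\le F(|B|)$. For $k\ge1$ we have $F(k)\le\frac12k\log k$, with equality when $k$ is a power of two.
\end{fact}

\section{Counter domains}\label{sec:counters}

We now build domains in which the deduction of Example~\ref{ex:box} is repeated many times. A \emph{dyadic interval} is a set $\{a2^d,\dots,(a+1)2^d-1\}$ with integers $a,d\ge0$. Its members agree on all but the $d$ lowest digits, and these digits are all 1 in its largest member.

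\begin{definition}
Let $1\le k\le N$, and partition $\{0,\dots,k-1\}$ into dyadic intervals, at least two of them if $k>1$. Write $I(s)$ for the interval containing $s$, and $d(s)=\log|I(s)|$. The \emph{counter domain} of the partition has states $0,\dots,k-1$ and initial state $0$. Every action adds 1 modulo $k$, and
\[\Obs^+(s)=\emptyset,\qquad\Obs^-(s)=P\setminus\max I(s).\]
\end{definition}

In other words, the $d(s)$ lowest digits of $s$ are hidden, and each other digit is revealed exactly when it is 0. Each of these other digits is a box, with the two truth values exchanged.

\begin{proposition}\label{prop:counter}
A counter domain $\D$ with $k$ states satisfies
\[|[\D]|=\prod_I|I|!,\qquad\im(s)=n-d(s),\qquad nk-E(\D)=F(k)+\frac12\sum_sd(s),\]
where the product is over the intervals of the partition.
\end{proposition}

\begin{proof}
The set $\comp(s)$ consists of the subsets of the valuation $\max I(s)$. Hence
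\begin{equation}\label{eq:sandwich}
I(s)\subseteq\comp(s)\subseteq\{0,\dots,\max I(s)\},
\end{equation}
and $\D$ is closed. Different intervals have different observations. So if $k>1$, the step from $k-1$ to $0$ is the only one at which the observation changes into $\Obs(0)$. Starting from $s$, this first happens at step $k-s$. Thus $\D$ is reduced, and Lemma~\ref{lem:relabel} identifies $[\D]$ with the set of relabellings.

By \eqref{eq:sandwich}, a relabelling $\lambda$ is a permutation of $S$ with $\max I(\lambda(s))\le\max I(s)$ for all $s$. The two sides have the same sum over $s$, so they are equal for every $s$, and $\lambda$ preserves each interval. Conversely, by \eqref{eq:sandwich}, every permutation that preserves each interval is a relabelling. This gives the first formula. It also gives $W(\alpha)=I(s_0\alpha)$, and hence the second.

The state $s$ hides $\ones(\max I(s))$ propositions. This is the average of $\ones$ over $I(s)$, plus $d(s)/2$. Summing over $s$ gives the third formula.
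\end{proof}

For $k=N$ we have $F(k)=nN/2$, and so
\begin{equation}\label{eq:full}
2E(\D)=\sum_s\bigl(n-d(s)\bigr)=\sum_s\im(s).
\end{equation}

\begin{example}\label{ex:singletons}
Let all intervals be singletons. Then $[\D]=\{\D\}$, so the domain can be learned completely, and $\sum_s(\im(s)-\ex(s))=F(k)$. When $k=N$, the average state reveals only $n/2$ propositions. The state $N-1$ reveals none, and yet all $n$ are implicitly known there. No bound on $\im$ in terms of $\ex$ alone can therefore hold state by state.
\end{example}

\begin{example}\label{ex:width}
Let $k=N$ and $w\ge1$. Read the digits of a state from the highest down, stopping after the $w$th zero or after the last digit. Put two states in the same interval if the same digits are read. Every state reveals at most $w$ propositions. For fixed $w$ and growing $n$, almost all reveal exactly $w$, so by \eqref{eq:full} the average implicit knowledge tends to $2w$ bits.
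\end{example}

\section{Bounding implicit knowledge}\label{sec:knowledge}

We show that no domain does better than these examples. The idea is to shuffle the states through the cube, one proposition at a time, without ever contradicting an observation.

\begin{theorem}\label{thm:knowledge}
Let $\D$ be a domain over $P$ with $k$ states, and let $E=E(\D)$. Then
\begin{enumerate}
\item[(i)] $\sum_{s\in S}\bigl(\im(s)-\ex(s)\bigr)\le\min\{E,F(k)\}$;
\item[(ii)] $|[\D]|\ge2^{\,nk-E-F(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We define random relabellings $\lambda_0,\dots,\lambda_n$, starting with $\lambda_0(s)=s$. In round $i$ we consider the $p_i$-edges, which partition $2^P$. An edge \emph{holds} $s$ if it contains $\lambda_{i-1}(s)$. It is \emph{active} if it holds at least one state and no state that it holds reveals $p_i$. For each active edge we toss an independent fair coin, and on heads we exchange its two ends. Composing these exchanges with $\lambda_{i-1}$ gives $\lambda_i$. This map is injective, and it changes $p_i$ only for states that do not reveal $p_i$. So it is again a relabelling. Note that $\lambda_i(s)$ agrees with $\lambda_n(s)$ on $p_1,\dots,p_i$ and with $s$ on the other propositions.

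Let $E_i$ be the number of states that reveal $p_i$, so that $\sum_iE_i=E$. Let $\tau_i$ be the number of edges that hold two states in round $i$. Let $\mu_i$ be the number of these in which exactly one of the two states reveals $p_i$. Then $\mu_i\le\min\{E_i,\tau_i\}$. Exactly $k-E_i-\mu_i$ states lie on active edges. At most $\tau_i-\mu_i$ active edges hold two states, so there are at least $k-E_i-\tau_i$ active edges.

\medskip\noindent\emph{Claim 1.} In every run, $\sum_i\tau_i\le F(k)$.

\smallskip\noindent\emph{Proof of Claim 1.} We prove this by induction on $n$, for any sequence of injective placements of $k\ge0$ objects in the $n$-cube in which round $i$ changes only coordinate $i$. The case $n=0$ is trivial. After round 1, let $k_0$ objects have $p_1$ false and $k_1$ have it true. An edge holding two objects contributes one to each group, so $\tau_1\le\min\{k_0,k_1\}$. From then on the groups move in two disjoint $(n-1)$-cubes. By induction,
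\[\sum_i\tau_i\le\min\{k_0,k_1\}+F(k_0)+F(k_1).\]
The right-hand side is $e(B)$, where $B$ consists of the first $k_0$ valuations with $p_1$ false and the first $k_1$ with $p_1$ true. By Fact~\ref{fact:harper} it is at most $F(k)$. This proves the claim.

\medskip
For (i), fix $s$ and let $X_i$ be the truth value of $p_i$ in $\lambda_n(s)$. The values $X_1,\dots,X_{i-1}$ are determined by $\lambda_{i-1}$. Given $\lambda_{i-1}$, the value $X_i$ is a fair bit if $s$ lies on an active edge, and is constant otherwise. By Lemma~\ref{lem:relabel}, $\lambda_n(s)\in W(\alpha)$ whenever $s_0\alpha=s$. Writing $H$ for Shannon entropy, the chain rule gives
\[n-\im(s)\ge H(\lambda_n(s))\ge\sum_iH(X_i\mid\lambda_{i-1})=\sum_i\Pr[s\text{ lies on an active edge in round }i].\]
Summing over $s$, we get $nk-\sum_s\im(s)\ge nk-E-\mathbb{E}\sum_i\mu_i$. In every run, $\sum_i\mu_i$ is at most $E$ and, by Claim 1, at most $F(k)$. This proves (i).

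For (ii), Claim 1 shows that every run tosses at least $nk-E-F(k)$ coins. Each run therefore has probability at most $2^{-(nk-E-F(k))}$, and there are at least $2^{nk-E-F(k)}$ runs. The map $\lambda_n$ determines all the $\lambda_i$. Since every active edge holds a state, it also determines all the coins. So different runs end in different relabellings, and Lemma~\ref{lem:relabel} applies.
\end{proof}

By \eqref{eq:full}, the bound $E$ in (i) is attained by every counter domain with $N$ states. By Example~\ref{ex:singletons}, the bound $F(k)$ is attained for every $k$. For $0\le j<k/2$, a counter with $j$ intervals of size two and all others singletons attains (ii), both sides being $2^j$.

In particular, if no state reveals more than $w$ propositions, then the average implicit knowledge is at most $2w$ bits, however many propositions, states and actions there are. Example~\ref{ex:width} shows that $2w$ cannot be lowered.

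\section{Counting the equivalent domains}\label{sec:count}

Theorem~\ref{thm:knowledge}(ii) is exact for some domains that are nearly learnable, but it is weak when little is revealed. For $k=N$ it never gives more than $N^{N/2}$, although there may be $N!$ relabellings. In this section we prove a stronger bound. We first show that the worst case is one where the learner's deductions form a single chain, and then analyse such chains.

\subsection{Reduction to layered profiles}

Let $V$ be a set of size $N$ and $\mathcal C$ a family of subsets of $V$. A \emph{system of distinct representatives} (SDR) of a list of sets chooses one element from each, with no element chosen twice. Relabellings are the SDRs of the list $(\comp(s))_{s\in S}$.

\begin{definition}
A \emph{profile} is a map $x:\mathcal C\to\{0,1,2,\dots\}$ with sum $N$. We write $\per(x)$ for the number of SDRs of a list that contains each $C$ exactly $x(C)$ times. The profile is \emph{feasible} if $\per(x)>0$. It is \emph{layered} if the sets with $x(C)>0$ can be ordered as $C_1,\dots,C_r$ so that
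\[x(C_i)=|B_i|,\qquad\text{where }B_i=C_i\setminus(C_1\cup\dots\cup C_{i-1}).\]
\end{definition}

The \emph{layers} $B_i$ of a layered profile partition $V$. In an SDR, the copies of $C_1$ must use up $B_1$, the copies of $C_2$ must then use up $B_2$, and so on. Hence $\per(x)=\prod_i|B_i|!$.

For $\mathcal X\subseteq\mathcal C$ put $x(\mathcal X)=\sum_{C\in\mathcal X}x(C)$. By Hall's theorem \cite{PHall}, $x$ is feasible iff $x(\mathcal X)\le|\bigcup\mathcal X|$ for every subfamily $\mathcal X$ of its support. Also, $\per(x)$ is the permanent of the matrix whose rows are the indicator vectors of the listed sets. This lets us use Alexandrov's inequality.

\begin{fact}[see \cite{Egorychev} and {\cite[Ch.~12]{vLW}}]\label{fact:alex}
For non-negative vectors $a,b,a_3,\dots,a_N\in\mathbb R^N$, taken as the rows of a matrix,
\[\per(a,b,a_3,\dots,a_N)^2\ge\per(a,a,a_3,\dots,a_N)\,\per(b,b,a_3,\dots,a_N).\]
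\end{fact}

\begin{lemma}\label{lem:layered}
Let $c:\mathcal C\to\mathbb R$, and suppose that a feasible profile exists. Then the minimum of
\[\Phi(x)=\log\per(x)+\sum_Cc(C)x(C)\]
over the feasible profiles is attained by a layered profile.
\end{lemma}

\begin{proof}
There are finitely many profiles. Among the minimisers, choose $x$ with $\sum_Cx(C)^2$ as large as possible, and let $\mathcal S$ be its support. Call $\mathcal X\subseteq\mathcal S$ \emph{tight} if $x(\mathcal X)=|\bigcup\mathcal X|$. Both $\emptyset$ and $\mathcal S$ are tight. If $\mathcal X$ and $\mathcal Y$ are tight, then
\[\textstyle x(\mathcal X\cup\mathcal Y)+x(\mathcal X\cap\mathcal Y)=|\bigcup\mathcal X|+|\bigcup\mathcal Y|\ge|\bigcup(\mathcal X\cup\mathcal Y)|+|\bigcup(\mathcal X\cap\mathcal Y)|.\]
Hall's condition gives the reverse inequality term by term, so $\mathcal X\cup\mathcal Y$ and $\mathcal X\cap\mathcal Y$ are tight.

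\medskip\noindent\emph{Claim 1.} For any distinct $C,C'\in\mathcal S$, some tight family contains exactly one of them.

\smallskip\noindent\emph{Proof of Claim 1.} Suppose not. Obtain $x^+$ from $x$ by replacing one copy of $C'$ by $C$, and $x^-$ by replacing one copy of $C$ by $C'$. For $\mathcal X\subseteq\mathcal S$, the value $x^\pm(\mathcal X)$ differs from $x(\mathcal X)$ only if $\mathcal X$ contains exactly one of the two sets. In that case it differs by 1, and $\mathcal X$ is not tight. So $x^+$ and $x^-$ both satisfy Hall's condition and are feasible.

Fact~\ref{fact:alex} gives $\per(x)^2\ge\per(x^+)\per(x^-)$, and hence $\Phi(x^+)+\Phi(x^-)\le2\Phi(x)$. Thus $x^+$ and $x^-$ are both minimisers. The average of their sums of squares exceeds the sum of squares of $x$ by 2, contrary to the choice of $x$. This proves the claim.

\medskip
Take a maximal chain $\emptyset=\mathcal X_0\subsetneq\dots\subsetneq\mathcal X_r=\mathcal S$ of tight families. Suppose that $\mathcal X_i\setminus\mathcal X_{i-1}$ contains two sets, and let $\mathcal Y$ be a tight family containing exactly one of them. Then $\mathcal X_{i-1}\cup(\mathcal Y\cap\mathcal X_i)$ is tight and lies strictly between $\mathcal X_{i-1}$ and $\mathcal X_i$, which is impossible. So $\mathcal X_i\setminus\mathcal X_{i-1}$ has a single member $C_i$, and $x(C_i)=|\bigcup\mathcal X_i|-|\bigcup\mathcal X_{i-1}|=|B_i|$.
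\end{proof}

\subsection{Distinct representatives of subcubes}

\begin{definition}
For integers $m\ge0$ let $\gamma(m)=2^{-m}\log(2^m!)$. Extend $\gamma$ linearly between consecutive integers, and put $\gamma(u)=0$ for $u<0$.
\end{definition}

The slope of $\gamma$ on $[m,m+1]$ is
\[\sigma_m=2^{-(m+1)}\log\binom{2^{m+1}}{2^m}.\]
From $\binom{2M}{M}^2\le\binom{4M}{2M}$ and $\binom{2M}{M}<4^M$ we get $\frac12=\sigma_0\le\sigma_1\le\dots<1$. So $\gamma$ is convex and non-decreasing, with all slopes below 1. The next lemma says that a layer containing many edges has many permutations.

\begin{lemma}\label{lem:factorial}
Every non-empty $B\subseteq2^P$ satisfies $\log(|B|!)\ge|B|\,\gamma\bigl(2e(B)/|B|\bigr)$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:harper} it suffices to prove $\log(k!)\ge k\gamma(2F(k)/k)$ for $1\le k\le N$. We use induction on $k$. For $k=1$ both sides are 0. For $k>1$, write $k=M+j$ with $M=2^i$ and $1\le j\le M$. Then
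\[F(k)=F(M)+F(j)+j.\]
The set $\{0,\dots,k-1\}$ lies in a cube of dimension $i+1$, so $u=2F(k)/k$ is at most $i+1$. Choose an integer $0\le m\le i$ with $u\in[m,m+1]$, and let $\ell$ be the affine function that agrees with $\gamma$ on this interval. By convexity, $\ell\le\gamma$ everywhere. The induction hypothesis for $M$ and $j$ now gives
\[k\gamma(u)=M\,\ell\Bigl(\frac{2F(M)}M\Bigr)+j\,\ell\Bigl(\frac{2F(j)}j\Bigr)+2j\sigma_m\le\log(M!)+\log(j!)+2j\sigma_i.\]
Since $\log(1+M/t)$ decreases in $t$,
\[2\sigma_i=\frac1M\sum_{t=1}^M\log\Bigl(1+\frac Mt\Bigr)\le\frac1j\sum_{t=1}^j\log\Bigl(1+\frac Mt\Bigr)=\frac1j\log\binom{M+j}{j}.\]
The last two displays give $k\gamma(u)\le\log(k!)$.
\end{proof}

\begin{proposition}\label{prop:sdr}
Suppose that a list of $N$ subcubes of $2^P$ has an SDR, and that their codimensions sum to $E$. Then it has at least $2^{N\gamma(n-2E/N)}$ SDRs.
\end{proposition}

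\begin{proof}
Let $\mathcal C$ be the family of all subcubes, let $x$ be the profile of the list, and put $u=n-2E/N$. Choose an affine function $\ell\le\gamma$ with $\ell(u)=\gamma(u)$ and slope $\sigma\ge0$. Apply Lemma~\ref{lem:layered} with $c(C)=2\sigma\codim C$. We obtain a layered profile $y$, with sets $C_i$, layers $B_i$ and total codimension $E'=\sum_i|B_i|\codim C_i$, such that
\begin{equation}\label{eq:lagrange}
\log\per(x)+2\sigma E\ge\log\per(y)+2\sigma E'.
\end{equation}

Consider an edge of the cube with one end $v$ in $B_i$ and the other in a later layer. The other end lies outside $C_i$, and $v$ has exactly $\codim C_i$ neighbours outside $C_i$. So at most $E'$ edges join different layers, and $\sum_ie(B_i)\ge nN/2-E'$. By Lemma~\ref{lem:factorial}, and since $\ell$ is affine and non-decreasing,
\begin{align*}
\log\per(y)=\sum_i\log(|B_i|!)&\ge\sum_i|B_i|\,\ell\Bigl(\frac{2e(B_i)}{|B_i|}\Bigr)=N\ell\Bigl(\frac2N\sum_ie(B_i)\Bigr)\\
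&\ge N\ell\Bigl(n-\frac{2E'}N\Bigr)=N\gamma(u)+2\sigma(E-E').
\end{align*}
Substituting this in \eqref{eq:lagrange} gives $\log\per(x)\ge N\gamma(u)$.
\end{proof}

\subsection{The least number of equivalent domains}

\begin{theorem}\label{thm:count}
Let $\D$ be a domain over $P$ with $k$ states, and let $E=E(\D)$. Then the number of relabellings of $\D$, and hence $|[\D]|$, is at least
\[\frac{2^{N\gamma(n-2E/N)}}{(N-k)!}\ \ge\ 4^{-E}\,\frac{N!}{(N-k)!}.\]
\end{theorem}

\begin{proof}
Extend the list $(\comp(s))_{s\in S}$ by $N-k$ copies of $2^P$. The total codimension remains $E$. Every SDR of the longer list restricts to a relabelling, and each relabelling extends to exactly $(N-k)!$ SDRs. The identity is a relabelling, so Proposition~\ref{prop:sdr} and Lemma~\ref{lem:relabel} give the first bound. As the slopes of $\gamma$ are below 1, we have $N\gamma(n-2E/N)\ge N\gamma(n)-2E=\log(N!)-2E$, which gives the second.
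\end{proof}

There are $N!/(N-k)!$ injections from $S$ to $2^P$. So even a learner that is handed the unlabelled transition graph gains at most $2E$ bits about the labelling from the observations. This includes all that it learns about how the valuations of different states are related. The constant 4 is optimal: the counter with two intervals of size $N/2$ has $E=N/2$, and its relabellings form a fraction $\binom{N}{N/2}^{-1}\le(N+1)4^{-E}$ of all injections.

\begin{theorem}\label{thm:exact}
Let $0\le m<n$ and $0\le j<2^{n-m-1}$ be integers, and fix a finite non-empty set of actions. Among the domains $\D$ with state set $2^P$ and
\[E(\D)\le(n-m)2^{n-1}-j2^m,\]
the least value of $|[\D]|$ is exactly
\[(2^m!)^{2^{n-m}}\binom{2^{m+1}}{2^m}^{j}.\]
\end{theorem}

\begin{proof}
Put $u=m+j2^{m+1}/N$, which lies in $[m,m+1)$. The condition on $E(\D)$ says that $n-2E(\D)/N\ge u$. By Theorem~\ref{thm:count},
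\[\log|[\D]|\ge N\gamma(u)=2^{n-m}\log(2^m!)+j\log\binom{2^{m+1}}{2^m}.\]
Conversely, take the counter with $j$ intervals of size $2^{m+1}$ followed by $2^{n-m}-2j\ge2$ intervals of size $2^m$. The average of $d(s)$ is $u$, so by \eqref{eq:full} it meets the condition on $E(\D)$ with equality. By Proposition~\ref{prop:counter} it has $(2^{m+1}!)^j(2^m!)^{2^{n-m}-2j}$ equivalent domains, which is the stated number.
\end{proof}

\begin{example}
For three propositions and eight states, the theorem gives the following minima.
\[
\begin{array}{l|ccccccc}
\text{literals revealed, at most}&12&11&10&9&8&6&4\\\hline
\text{least number of equivalent domains}&1&2&4&8&16&96&576
\end{array}
\]
In general, a domain on all $2^n$ valuations can be completely learnable when the average state reveals $n/2$ propositions. If the average is $(n-1)/2$, every such domain already has at least $2^{2^{n-1}}$ equivalent ones.
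\end{example}

These are lower bounds on the output of \textsc{Domains}, and they also constrain any other learner that only acts, observes and restarts. Such a learner, even a randomised one, behaves in the same way on all members of $[\D]$. If it outputs at most $L$ candidates, then on some member of $[\D]$ they include the real domain with probability at most $L/|[\D]|$.

\section{Related work}\label{sec:related}

The model, the two kinds of knowledge and the box example are due to Bolander, Gierasimczuk and Occhipinti Liberman \cite{BGO}, who extend work on fully observable actions \cite{BG}. They show that $[\D]$ can be computed from finitely many traces. Our results concern what remains unknown afterwards. Amir and Chang \cite{AC} compute the action models consistent with a partially observed trace, and G\"osgens, Jansen and Geffner \cite{GJG} learn lifted action models when some predicates are hidden. Methods that restrict the form of the actions may exclude some of our relabellings, so our bounds do not apply to them.

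Counting SDRs is a classical problem. The lower bounds of M.~Hall \cite{MHall} and Ostrand \cite{Ostrand} use only the sizes of the sets. For $N$ subcubes of codimension $w\le n/2$ that have an SDR, they give $(2^{n-w})!$, whereas Proposition~\ref{prop:sdr} gives $(2^{n-2w}!)^{4^w}$. At $w=(n-1)/2$ these numbers are $2^{O(n\sqrt N)}$ and $2^{N/2}$. Gurvits' extension \cite{Gurvits} of the van der Waerden bound estimates a permanent from below by $N!/N^N$ times a capacity. In Example~\ref{ex:singletons} with $k=N$ the permanent and the capacity are both 1, so that estimate does not give our exact values. We know of no earlier statement of Proposition~\ref{prop:sdr}. Two known ideas enter Lemma~\ref{lem:layered}. Applying Alexandrov's inequality to a minimiser comes from Egorychev's proof of the van der Waerden conjecture \cite{Egorychev}. The chain of tight families comes from Edmonds' description of the vertices of a polymatroid \cite{Edmonds}.

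The threshold $n/2$ is known in machine teaching. An observation function that admits no exchange of two states is a non-clashing teacher in the sense of Kirkpatrick, Simon and Zilles \cite{KSZ}. They show that for the class of all $2^n$ concepts, the best such teacher uses $\lceil n/2\rceil$ examples in the worst case. Their edge count already shows that a domain on all valuations with $E(\D)<n2^{n-1}$ has a second equivalent domain. Theorems~\ref{thm:count} and~\ref{thm:exact} show how the ambiguity grows below that threshold.

A layered profile of subcubes corresponds to a decision list \cite{Rivest}, each layer being the set of inputs on which one rule fires. Our count of the edges between layers is the standard proof that a DNF of width $w$ has total influence at most $2w$ \cite[Ch.~4]{ODonnell}. Lovett, Wu and Zhang \cite{LWZ} show that in a list of width $w$, some $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ rules account for all but a fraction $\varepsilon$ of the inputs. This is the closest earlier result to Theorem~\ref{thm:knowledge}(i) that we know. It concerns the layered case and leaves the constant unspecified. The process in our proof of that theorem is one pass of the Thorp shuffle \cite{Thorp} through the coordinates, with some exchanges disabled.

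\section{Final remarks and future work}\label{sec:final}

\paragraph{The remaining values}
Theorem~\ref{thm:count} holds for all $k$ and $E$. We have found the exact minimum only for the values in Theorem~\ref{thm:exact} and those noted after Theorem~\ref{thm:knowledge}. The other values are open. The reduction to layered profiles does not preserve $E$, so it yields only lower bounds whose logarithm is convex in $E$.

\paragraph{Richer observations}
The factor two depends on observations being sets of literals. Suppose that a state could report any formula true in it, and let the state $s$ of a counter modulo $N$ report that its value is at most $s$. These reports carry $\frac1N\log(N^N/N!)<1.45$ bits on average, and yet the identity is the only relabelling. Lemma~\ref{lem:layered} holds for arbitrary families of sets, so it may help with intermediate languages, such as conjunctions of parities.

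\paragraph{Assumptions about actions}
Our bounds hold with unlimited data and computation. A learner that is to be certain of more must therefore assume more, for instance that each action affects few propositions. It would be useful to know how weak such an assumption can be while still allowing a factor greater than two.

\end{document}
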